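# Conditional Distribution Equality Testing under Covariate Shift Is Computationally Equivalent to Generative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several recent tests for the equality of two conditional distributions begin by learning a conditional generator. We prove a converse. Take any test that uses $n_1$ source and $n_2\le n_1$ target observations and detects a change of size $\rho$ in a mean of the response under a mild, unknown covariate shift. We give a polynomial-time algorithm that calls this test as a black box and learns a conditional generator. The only distributional assumption is that the conditional density is bounded above and below. For categorical responses, the generator reaches any squared error $\varepsilon\gtrsim\rho$ from $O\{n_1(1+n_2\rho^2)/\varepsilon\}$ observations. Both this sample size and this range of $\varepsilon$ are optimal up to constants. For general responses, the generator reproduces the conditional means of the statistics that the test monitors. The same conclusions hold for tests that merely keep their level under covariate shift, provided that the learner sees two responses per covariate value. If learning parities with noise is hard, one response does not suffice.

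*Keywords:* Computational Complexity; Conditional Distribution Equality Testing; Covariate Shift; Generative Learning; Imbalanced Samples.

## 1 Introduction

This paper asks what any successful comparison of two conditional distributions must accomplish. We observe a source sample $\mathbb D_1$ of size $n_1$ and an independent target sample $\mathbb D_2$ of size $n_2\le n_1$, and wish to test

$$H_0:\mathbb P_{1,Y|X}=\mathbb P_{2,Y|X}\qquad\text{against}\qquad H_1:\mathbb P_{1,Y|X}\ne\mathbb P_{2,Y|X}.\tag{1}$$

The two covariate distributions are unknown and may differ.

Zheng, Wang, Lan and Lin (2025) learn a generator from $\mathbb D_1$, generate responses at target covariates, and compare synthetic with real target data. The generator-based tests of Gao et al. (2026) and Jin et al. (2026) also assume that learning succeeds at a suitable rate. Massiani et al. (2025) construct tests from error bounds for learners. All of these results go from learning to testing. Generative learning can be computationally intractable, however, and a test returns only one bit. It is therefore natural to hope for a test that works where no generator can be learned.

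The known impossibility results leave this hope open. Shah and Peters (2020) and Lee, Cha and Kim (2024) show that a test valid under essentially no assumptions has no power. They do not identify the assumptions under which a test exists, or those under which an efficient one exists. Gerber and Polyanskiy (2024) and Jia and Polyanskiy (2025) relate the sample complexities of unconditional testing and estimation, for particular models and for orthosymmetric convex Gaussian sequence models, respectively. These relations do not concern running time.

The closest computational results are those of Vadhan (2017) and Kothari and Livni (2018). They obtain a Boolean learner from an algorithm that distinguishes structured labels from pure noise. In the latter paper, an algorithm using $m$ observations yields a learner using $O(m^3/\varepsilon^2)$ observations. More recent equivalences relate two models of learning under distribution shift (Klivans et al., 2026), and agnostic learning to the imitation of binary labels (Casacuberta et al., 2026). Our starting point is a different primitive. The test only has to notice that a mean has changed, which is trivial in the absence of covariate shift.

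### 1.1 Our contributions

We construct a polynomial-time reduction from conditional generative learning to problem (1) (Theorem 4.1). Its guarantee holds separately at each source distribution where the test works. It thus applies to every model with conditional densities bounded above and below, with no smoothness, convexity or dimension restriction. The sample size of the learner is governed by

$$k_*=n_1(1+n_2\rho^2),\tag{2}$$

where $\rho$ is the detection radius of the test. In particular, a test with the parametric radius $\rho\asymp n_2^{-1/2}$ yields a generator of any fixed accuracy from $O(n_1)$ observations.

It follows that the framework of Zheng et al. is complete for efficient detection of mean changes under unknown bounded shift. Whenever some polynomial-time test exists, there is one within their framework (Corollary 4.1). For categorical responses, both the sample size and the accuracy of our reduction are optimal (Theorem 4.2).

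We also find a computational difference between keeping *power* and keeping *level* under covariate shift. Keeping power forces efficient learning from ordinary data. Keeping level forces efficient learning from data with two responses per covariate value. Under a standard hardness assumption, it does not force efficient learning from one (Theorem 4.3).

Several tools are borrowed. We extract a predictor from a distinguisher by a form of the hybrid argument (Yao, 1982), as Vadhan and Kothari and Livni do. Updating a simulator against a distinguisher follows Trevisan, Tulsiani and Vadhan (2009) and Dwork et al. (2021). We also use subsample aggregation (Bühlmann and Yu, 2002), projected online gradient descent (Zinkevich, 2003) and restarts (Hazan and Kale, 2014). The product $n_1n_2$ has an analogue in communication complexity (Babai and Kimmel, 1997).

### 1.2 Paper organization and notation

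Section 2 explains the idea, and Section 3 specifies the learner. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the supplementary sections S.1–S.5.

We write $[m]=\{1,\dots,m\}$ and $QG=\int G\,dQ$. For a possibly random function $G$, $\operatorname{Var}_Q G$ is the variance of $G(Z)$ over $Z\sim Q$ with $G$ held fixed. Running time counts arithmetic operations, random draws, and evaluations of the test and the given statistics.

## 2 From a conditional test to a conditional generator

Let $X$ and $Y$ take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. Let $\nu$ be a known probability measure on $\mathcal Y$ from which we can sample. The source law $P$ has an unknown covariate distribution $\mu$ and an unknown conditional density $f(y|x)$ with respect to $\nu$.

Joint densities, inner products and norms refer to $\mu\otimes\nu$. For a conditional density $g$, write $gH(x)=\int H(x,y)g(y|x)\,\nu(dy)$.

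Fix a family $\mathcal T$ of statistics $T:\mathcal Y\to[0,1]$ and a distribution $\Lambda$ on $\mathcal T$ from which we can sample. Define the *error* of $g$ and the *drift* of a target law $Q$ by

$$e_T(g)=\int(fT-gT)^2\,d\mu,\qquad \tau_T(Q)=\mathbb E_Q\{T(Y)-fT(X)\}.$$

The drift vanishes under $H_0$. Without covariate shift, it is the difference between the two means of $T(Y)$. Two examples are useful.

- **Categorical responses.** Here $|\mathcal Y|=\ell$, $\nu$ is uniform, and $\Lambda$ is uniform on the $\ell$ label indicators. Then $\|f-g\|^2=\ell\sum_T e_T(g)$.
- **Continuous responses.** Take $\mathcal Y=[0,1]$ and $T(y)=\mathbb I(y\le t)$ with $t$ uniform. By Cauchy–Schwarz, $\mathbb E_T e_T(g)$ bounds the mean squared 1-Wasserstein distance between the conditional laws.

Let $\phi$ be a possibly randomized test with values in $\{0,1\}$. Denote by $\pi(Q)$ its rejection probability when $\mathbb D_1\sim P^{n_1}$ and $\mathbb D_2\sim Q^{n_2}$.

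### 2.1 Motivation

An inaccurate generator $g$ can have the correct overall mean, because its errors cancel across covariate values. A covariate shift aligned with those errors prevents the cancellation. For a statistic $T$, a sign $\sigma$ and a shift size $\kappa\in(0,1/4]$, put

$$\xi=fT-gT,\qquad \bar\xi=\int\xi\,d\mu,\qquad w=\frac{\sigma\kappa}{2}(\xi-\bar\xi).$$

Then $|w|\le\kappa$ and $\int w\,d\mu=0$. Given a dilution parameter $\lambda\in(0,1]$, we define target laws $Q_0$ and $Q_1$ by one of two pairs of densities:

$$\begin{aligned}
&\text{(a)}&q_0&=f,&q_1&=(1-\lambda)f+\lambda(1+w)g;\\
&\text{(b)}&q_0&=(1+\lambda w)f,&q_1&=(1-\lambda)f+\lambda\{(\tfrac12+w)f+(\tfrac12-w)g\}.
\end{aligned}\tag{3}$$

In both cases $Q_0$ satisfies $H_0$. In case (a) only $Q_1$ has shifted covariates, and in case (b) only $Q_0$ does. When $g$ is inaccurate, $Q_1$ has a large drift for at least one sign $\sigma$, so the test must tell the two laws apart.

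The pairs are chosen so that

$$q_1-q_0=\lambda\{a\,wg-b(f-g)\},\tag{4}$$

where $(a,b)=(1,1)$ in case (a) and $(a,b)=(-1,\tfrac12)$ in case (b). For fixed $g$, the right side is linear in $f-g$. In particular, the quadratic term $wf$ cancels in case (b). Any function that separates $Q_1$ from $Q_0$ therefore gives a direction in which to improve $g$.

### 2.2 The proposed procedure

Although $w$ is unknown, we can sample exactly from both laws. A *unit* is one source observation. In case (b), a unit also carries a second response, conditionally independent of the first given the covariate and with the same conditional law.

Take two fresh units, with covariates $X,X'$ and first responses $Y,Y'$. Generate $\tilde Y$ and $\tilde Y'$ from $g$ at these covariates, and put

$$\hat w=\frac{\sigma\kappa}{2}\{T(Y)-T(\tilde Y)-T(Y')+T(\tilde Y')\}.$$

*Select* the first unit with probability $(1+\hat w)/2$, and the second otherwise. With probability $1-\lambda$, independently of everything else, return $(X,Y)$. Otherwise return the following.

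| | Draw for $Q_0$ | Draw for $Q_1$ |
|---|---|---|
| (a) | $(X,Y)$ | The selected covariate with a fresh synthetic response |
| (b) | The selected covariate with its second response | $X$ with its second response with probability $\frac12+\hat w$, and with a fresh synthetic response otherwise |

The learner repeats three steps.

- **Step 1 (Artificial testing problem).** Draw $T\sim\Lambda$ and a fair sign $\sigma$. Use the current generator to sample from $Q_0$ and $Q_1$.
- **Step 2 (Scoring).** Measure how a single target observation affects the decision of the test.
- **Step 3 (Generator update).** Use (4) to turn this score into a correction of the generator.

## 3 A specific learner

Fix constants $0<c_1\le1\le c_2$, and write $n=n_2$.

### 3.1 The generator

A generator is described by a list of step sizes and functions $(\eta_1,H_1),(\eta_2,H_2),\dots$. Let $\Pi$ be Euclidean projection onto

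$$\mathcal C=\Big\{p\in[c_1,c_2]^K:\ K^{-1}\textstyle\sum_k p_k=1\Big\}.$$

To generate a response at $x$, draw independent candidates $y_1,\dots,y_K\sim\nu$ and start from $p=(1,\dots,1)$. For each entry of the list in turn, apply

$$p\leftarrow\Pi\big[p+\eta_r\{H_r(x,y_k)\}_{k\in[K]}\big].\tag{5}$$

Return $y_k$ with probability $p_k/K$. For categorical responses, take $K=\ell$ and use the $\ell$ labels as the candidates.

We denote the output by $V(x,\omega)$, where $\omega$ collects the randomness. The probability that it falls in a set $B$ lies between $c_1\nu(B)$ and $c_2\nu(B)$. Its conditional density $g$ therefore lies in $[c_1,c_2]$.

### 3.2 The score and the update

Draw a source sample $S$ of size $n_1$ and two independent pools, $U_1,\dots,U_{2n}\sim Q_0$ and $U'_1,\dots,U'_{2n}\sim Q_1$. A *template* is a target sample with one empty slot, built as follows.

1. Draw $t\sim\mathrm{Unif}[0,1]$, and choose the empty slot uniformly from $[n]$.
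2. Assign distinct, uniformly random indices from $[2n]$ to the other slots.
3. Independently for each such slot, with index $i$, insert $U_i'$ with probability $t$ and $U_i$ otherwise.
4. Draw and store a random seed for $\phi$.

Build $n$ templates independently from the *same* pools. Let $G(z)$ be the number of templates on which $\phi$ rejects when its source sample is $S$ and $z$ fills the empty slot.

With fresh data, run $\phi$ on a target sample from $Q_1$ and on one from $Q_0$, using a common source sample. Let $D$ be the first decision minus the second. Finally, draw an independent point $Z$ with joint density $g$ and an independent generator seed $\omega$. Define

$$u(x)=G\{x,V(x,\omega)\}-G(Z),\qquad H(x,y)=D\Big[\frac{a\sigma\kappa}{2}T(y)u(x)-b\{G(x,y)-G(Z)\}\Big].\tag{6}$$

**Algorithm 1.** *Input:* a starting list, $\lambda$, a step size $\eta$ and a number of rounds $M$.

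1. For $r=1,\dots,M$, let $g_r$ be the generator given by the current list. Draw $T$ and $\sigma$, compute $H$ in (6) from fresh units, and append $(\eta,H)$ to the list.
2. Return $\hat g=g_r$ for a uniformly random $r\in[M]$.

Each round uses at most $2n_1+12n_2+1\le15n_1$ units.

**Remark 1.** One template, multiplied by $n$, would give a score with the correct mean, but its variance could be of order $n^2$. Sharing the pools reduces the variance to $O(n)$ while using only $O(n)$ target draws. Dilution then produces the factor $\rho^2$ in (2).

## 4 Theoretical properties

### 4.1 Accuracy of the learned generator

Let $\mathcal N_\kappa$ be the set of target laws that have conditional density $f$ and a covariate distribution $\mu'$ with $|d\mu'/d\mu-1|\le\kappa$. Let $\mathcal A_\kappa(\rho)$ be the set of target laws that satisfy the same covariate condition, have a conditional density in $[c_1,c_2]$, and have $|\tau_T(Q)|\ge\rho$ for some $T\in\mathcal T$.

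**Assumption 1.** $c_1\le f\le c_2$.

**Assumption 2.** For given $\rho,\gamma>0$ and $\kappa\in(0,1/4]$, a specified one of the following holds.

- (a) *Power under shift:* $\pi(Q_1)-\pi(P)\ge\gamma$ for all $Q_1\in\mathcal A_\kappa(\rho)$.
- (b) *Level under shift:* $\pi(Q_1)-\pi(Q_0)\ge\gamma$ for all $Q_0\in\mathcal N_\kappa$ and $Q_1\in\mathcal A_0(\rho)$.

Assumption 1 keeps only the bounds on the conditional density from the model of Zheng et al. Assumption 2(b) holds for any test that has level $\alpha$ under small shifts and power $\alpha+\gamma$ against mean changes with *no* covariate shift. An ordinary comparison of sample means would detect those alternatives.

**Theorem 4.1 (A test yields a generator).** *Suppose that Assumptions 1 and 2 hold. In case (b), suppose that each training unit has two responses. Let $2\rho/\kappa\le\varepsilon\le1$ and $\delta\in(0,1)$. There is a learner that uses only source units and calls to $\phi$, with the following guarantees.*

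1. *For any response space, it uses at most $Ck_*/\varepsilon^2$ units, and*
$$\mathbb P\{e_T(\hat g)\ge\varepsilon\}\le\delta,$$
*where $T\sim\Lambda$ is independent of $\hat g$. In particular, $\mathbb E\,e_T(\hat g)\le\varepsilon+\delta$.*
2. *For categorical responses, it uses at most $Ck_*/\varepsilon$ units, and*
$$\mathbb P\{\max_T e_T(\hat g)\ge\varepsilon\}\le\delta.$$

*The constant $C$ is polynomial in $c_2,1/c_1,1/\kappa,1/\gamma,1/\delta$ and, in part 2, $\ell$. Training and generating a response take time polynomial in $C$, $n_1$ and $1/\varepsilon$.*

Part 2 gives the parametric rate $k_*/N$ from $N$ units, until the error reaches the order of $\rho$. Thus $k_*$ acts as a dimension that the test certifies.

### 4.2 Consequences for testing

Let $(\mathcal P_d)$ be families of source laws satisfying Assumption 1, indexed by a size parameter $d$. Fix $\kappa$ and a finite family $\mathcal T$.

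Call the families *efficiently testable* if one algorithm achieves level $0.05$ on $\mathcal N_\kappa$ and power $0.95$ on $\mathcal A_\kappa(\rho)$, for every $P\in\mathcal P_d$, in time polynomial in $d$ and $1/\rho$. Call them *efficiently learnable* if one algorithm achieves $\max_T e_T(\hat g)<\varepsilon$ with probability $0.99$, for every $P\in\mathcal P_d$, with training and generation time polynomial in $d$ and $1/\varepsilon$.

**Corollary 4.1 (Computational equivalence).** *The families are efficiently testable if and only if they are efficiently learnable. In that case there is an efficient test, with $n_2=O(\rho^{-2})$, that learns a generator from $\mathbb D_1$, generates responses on half of $\mathbb D_2$, and compares them with the other half.*

**Remark 2.** Hardness of learning transfers even to tests satisfying only Assumption 2(b). Consider a Boolean concept class whose labels are flipped with probability $1/4$. A learner that sees clean labels can make two noisy copies of each. Thresholding $\hat gT$ at $1/2$ then has classification error at most $16e_T(\hat g)$. An efficient test would therefore make the class PAC learnable under the same covariate distributions. For constant-depth threshold networks with arbitrary covariate distributions, this would contradict the cryptographic assumptions of Kearns and Valiant (1994).

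The theorem also gives a quantitative impossibility result for an arbitrary class. Its statement involves neither running time nor repeated responses.

**Corollary 4.2 (Dimension bound).** *Let the response be binary, and fix $\mu$. Suppose that Assumption 1 holds and that one test satisfies the same case of Assumption 2 throughout a class $\mathcal F$. Let $2\rho/\kappa\le\varepsilon\le1$. If $m$ members of $\mathcal F$ have regression functions $fT$ at pairwise $L_2(\mu)$ distances in $[2\sqrt\varepsilon,8\sqrt\varepsilon]$, then $\log m\le Ck_*$.*

For example, take $\beta$-Hölder regressions with uniform covariates on $[0,1]^d$, $\beta<d/4$ and $n_1=n_2=n$. The usual packing has $\log m\asymp\varepsilon^{-d/(2\beta)}$, so $\rho\gtrsim n^{-4\beta/(4\beta+d)}$. This is the exponent of Robins et al. (2009), obtained here from a packing alone.

### 4.3 Optimality of the reduction

In this subsection, $Y\in\{-1,1\}$, $T(y)=\mathbb I(y=1)$, $c_1=1/2$, $c_2=3/2$ and $\kappa=1/4$.

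**Theorem 4.2 (Sample size and accuracy).** *Let $0<\rho\le1/8$. The following statements hold even for learners that see two responses per unit.*

1. *Let $n_1\ge n_2\ge480\rho^{-2}$. There are a class satisfying Assumption 1 and a test satisfying both cases of Assumption 2 on it, with $\gamma=0.9$, for which the following holds. For every $\varepsilon\le1/128$, any learner achieving $e_T(\hat g)<\varepsilon$ with probability at least $1/2$ throughout the class needs at least $ck_*/\varepsilon$ units. Here $c>0$ is an absolute constant.*
2. *For all large $d$, there is a random pair $(P,\phi)$, with $n_1=n_2=d$, that satisfies Assumption 1 and both cases of Assumption 2 with $\gamma=0.9$, for which the following holds. If a black-box learner and its generator use polynomially many units and calls to $\phi$, then $\mathbb P\{e_T(\hat g)\ge\rho/64\}\to1$ as $d\to\infty$.*

Our last result uses the standard decisional assumption on learning parities with noise (Blum et al., 1993).

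**Assumption 3.** Let $s$ be uniform on $\mathbb F_2^d$. Given $s$, draw independent pairs $(u,y)$ with $u$ uniform on $\mathbb F_2^d$, $y\in\{-1,1\}$ and $\mathbb E(y\mid u)=\frac12(-1)^{s\cdot u}$. No polynomial-time algorithm distinguishes these pairs from uniformly random pairs with advantage bounded away from zero.

**Theorem 4.3 (The second response is necessary).** *There are families $(\mathcal P_d)$ satisfying Assumption 1 with two properties.*

1. *A polynomial-time test has level $0.05$ on $\mathcal N_\kappa$ and power $0.95$ on $\mathcal A_0(1/d)$, for every $P\in\mathcal P_d$.*
2. *Under Assumption 3, no polynomial-time learner with one response per unit returns, for every $P\in\mathcal P_d$ and with probability at least $1/2$, a polynomial-time generator with $e_T(\hat g)<1/128$.*

By Corollary 4.1, these families are not efficiently testable under Assumption 3. Keeping the level under covariate shift can thus be computationally easier than keeping the power.

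## 5 Discussion

Under unknown bounded covariate shift, efficiently detecting a change in a mean requires the ability to learn the corresponding conditional mean function. This holds however the test is built. It also holds for estimators of the drift, such as estimators of the average treatment effect on the treated, since thresholding an accurate estimator gives a test.

The result has three limits. First, the test must tolerate all sufficiently small shifts, and its alternatives are restricted only by density bounds. Methods that assume a known or structured density ratio, such as that of Hu and Lei (2024), can avoid our conclusion. Second, for general responses we control the statistics in $\mathcal T$ and not total variation. Some such restriction is needed, because without covariates a mean is easy to test even when the density is hard to learn. Third, the running time is a large polynomial, so the algorithm is meant as a reduction rather than a practical training method.

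We do not know whether $\varepsilon^{-2}$ in part 1 of Theorem 4.1 can be replaced by $\varepsilon^{-1}$ for general responses.

## Supplementary material: proofs

### S.1 Three lemmas

We repeatedly use the following fact. If probability measures satisfy $Q\le cQ'$, then

$$\operatorname{Var}_Q G\le Q(G-Q'G)^2\le c\operatorname{Var}_{Q'}G.\tag{7}$$

In this section $g,T,\sigma$ are fixed, and $\Delta=\pi(Q_1)-\pi(Q_0)$.

**Lemma S.1.** *The procedure in Section 2.2 samples from (3). Suppose that Assumptions 1 and 2 hold, that $\lambda=2\rho/(\kappa\varepsilon)\le1$, and that $e_T(g)\ge\varepsilon$. Then $\Delta\ge\gamma$ for at least one sign $\sigma$.*

*Proof.* We have $|\hat w|\le\kappa$, $\mathbb E(\hat w\mid X)=w(X)$ and $\mathbb E(\hat w\mid X')=-w(X')$. The selected covariate therefore has density $1+w$ with respect to $\mu$. Given the covariates, the second responses and the fresh synthetic responses are independent of $\hat w$. This gives all four densities in (3).

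The conditional density of $Q_1$ is a pointwise convex combination of $f$ and $g$, so it lies in $[c_1,c_2]$. Its covariate density is $1+\lambda w$ in case (a) and $1$ in case (b). Moreover, $Q_0=P$ in case (a), and $Q_0\in\mathcal N_\kappa$ in case (b).

Since $\tau_T(Q_0)=0$, integrating $T-fT$ against (4) gives

$$\tau_T(Q_1)=-\lambda\Big(\frac{a\sigma\kappa}{2}\operatorname{Var}_\mu\xi+b\bar\xi\Big).$$

Choose $\sigma$ so that the two terms do not cancel. As $b\ge1/2$ and $|\bar\xi|\le1$,

$$|\tau_T(Q_1)|\ge\frac{\lambda\kappa}{2}\big(\operatorname{Var}_\mu\xi+\bar\xi^2\big)=\frac{\lambda\kappa}{2}e_T(g)\ge\rho.$$

Assumption 2 now applies. ∎

**Lemma S.2.** *The score satisfies $0\le G\le n$, $\mathbb E(Q_1-Q_0)G=\Delta$ and $\mathbb E\operatorname{Var}_{Q_1}G\le5n/4$.*

*Proof.* The first claim is immediate. Given $S$, let $\psi(z_1,\dots,z_n)\in[0,1]$ be the decision of the test averaged over its seed and over all orderings of its target sample. Put $Q_t=(1-t)Q_0+tQ_1$. Given $t$, the filled slots of a template are independent draws from $Q_t$. Hence

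$$\mathbb E\{(Q_1-Q_0)G\mid S\}=\int_0^1 n\{(Q_1-Q_0)\otimes Q_t^{n-1}\}\psi\,dt=\int_0^1\frac{d}{dt}Q_t^n\psi\,dt.$$

Averaging over $S$ gives $\Delta$.

For the variance, fix $S$ and $t$. Independently for each $i\in[2n]$, let $W_i=U_i'$ with probability $t$, and $W_i=U_i$ otherwise. The $W_i$ are independent with law $Q_t$. Define

$$F(z)=n\binom{2n}{n-1}^{-1}\sum_{|I|=n-1}\psi(z,W_I).$$

Write the Hoeffding (1948) decomposition under $Q_t$ as

$$\psi(z_1,\dots,z_n)=Q_t^n\psi+\sum_{k=1}^n\sum_{|J|=k}h_k(z_J).$$

Each $h_k$ is symmetric and has mean zero in each argument. With $v_k=Q_t^k h_k^2$, orthogonality gives $\sum_k\binom nk v_k=\operatorname{Var}\psi\le1/4$.

A fixed set of $k-1$ indices is contained in a fraction $\binom{n-1}{k-1}/\binom{2n}{k-1}\le2^{1-k}$ of the sets $I$. Only the terms containing $z$ contribute to $\operatorname{Var}_{Q_t}F$, and they are orthogonal. Therefore

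$$\mathbb E\operatorname{Var}_{Q_t}F
=n^2\sum_{k=1}^n\frac{\binom{n-1}{k-1}^2}{\binom{2n}{k-1}}v_k
\le n\sum_{k=1}^n k2^{1-k}\binom nk v_k\le\frac n4.$$

Let $\bar G_t$ be the average of $F$ over the coins defining the $W_i$. By convexity of the variance, (7) and $Q_1\le Q_t/t$, we have $\mathbb E\operatorname{Var}_{Q_1}\bar G_t\le n/(4t)$.

The conditional mean of $G$ given $S$ and the pools is $\bar G=\int_0^1\bar G_t\,dt$. Minkowski's inequality gives

$$(\mathbb E\operatorname{Var}_{Q_1}\bar G)^{1/2}\le\int_0^1\sqrt{n/(4t)}\,dt=\sqrt n.$$

Given $S$ and the pools, $G(z)$ is a sum of $n$ independent indicators, so $\mathbb E\{G(z)-\bar G(z)\}^2\le n/4$. The covariance of $\bar G$ and $G-\bar G$ under $Q_1$ has expectation zero. Adding the two variances proves the last claim. ∎

**Lemma S.3.** *Under Assumption 1, with $A=5c_2^2/c_1$,*

$$|H|\le2n,\qquad \mathbb E\langle f-g,H\rangle=\Delta^2/\lambda,\qquad \mathbb E\|H\|^2\le An.$$

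*Proof.* The first bound follows from $0\le G\le n$. Let $H^\circ$ be the expression in square brackets in (6). Since $f-g$ integrates to zero,

$$\langle f-g,H^\circ\rangle=\frac{a\sigma\kappa}{2}\int\xi u\,d\mu-b\langle f-g,G\rangle.$$

Averaging $u(x)$ over $\omega$ and $Z$ gives $gG(x)-\int gG\,d\mu$. The first term thus has conditional mean $a\int w\,gG\,d\mu$ given $G$. By (4) and Lemma S.2,

$$\mathbb E\langle f-g,H^\circ\rangle=\lambda^{-1}\mathbb E(Q_1-Q_0)G=\Delta/\lambda.$$

The variable $D$ is independent of $H^\circ$ and has mean $\Delta$. This proves the identity.

Next, $q_1\ge3c_1/4$. By (7) and Lemma S.2,

$$v:=\mathbb E\operatorname{Var}_{\mu\otimes\nu}G\le\frac{5n}{3c_1}.$$

Because $g\le c_2$, both $\mathbb E\|G-G(Z)\|^2$ and $\mathbb E\|u\|^2$ are at most $2c_2^2v$. Minkowski's inequality now gives $\mathbb E\|H\|^2\le(9/8)^2\cdot2c_2^2v\le An$. ∎

### S.2 Proof of Theorem 4.1

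**One run of Algorithm 1.** For general responses, start from the empty list and put $R=c_2$. For categorical responses, allow any starting list whose generator satisfies $\|f-g_1\|^2\le R$. Choose

$$\lambda=\frac{2\rho}{\kappa\varepsilon},\qquad
\eta=\frac{\gamma^2\delta}{4\lambda An},\qquad
M=\Big\lceil\frac{16RAn\lambda^2}{\gamma^4\delta^2}\Big\rceil.\tag{8}$$

For general responses, also take $K=\lceil64c_2n^2/(\gamma^4\delta^2)\rceil$.

Fix the functions $H_1,\dots,H_M$ produced by the run, a covariate $x$, and candidates $y_1,\dots,y_K$. View $f$ and $H_r$ as vectors of their values at the candidates, and write $\langle v,v'\rangle_K=K^{-1}\sum_k v_kv_k'$. Let $p_r$ be the weight vector just before $H_r$ is applied in (5).

Projection does not increase the distance to any $p^*\in\mathcal C$, so

$$\|p_{r+1}-p^*\|_K^2\le\|p_r-p^*\|_K^2-2\eta\langle p^*-p_r,H_r\rangle_K+\eta^2\|H_r\|_K^2.\tag{9}$$

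Let $\bar f=K^{-1}\sum_k f(y_k|x)$. Increase entries of $f$ if $\bar f<1$, and decrease them if $\bar f>1$, staying within $[c_1,c_2]$. This produces $p^*\in\mathcal C$ with

$$K^{-1}\sum_k|p^*_k-f(y_k|x)|=|\bar f-1|.$$

Summing (9) and using $|H_r|\le2n$ gives

$$\frac1M\sum_r\langle f-p_r,H_r\rangle_K
\le\frac{\|p_1-p^*\|_K^2}{2\eta M}+\frac{\eta}{2M}\sum_r\|H_r\|_K^2+2n|\bar f-1|.\tag{10}$$

For general responses, $\|p_1-p^*\|_K^2\le c_2=R$ and $\mathbb E|\bar f-1|\le\sqrt{c_2/K}$. For categorical responses, $\bar f=1$ and $p^*=f$. In that case the last term vanishes, and $\|p_1-p^*\|_K^2$ has $\mu$-average at most $R$.

Average (10) over $x\sim\mu$ and over candidates drawn independently of the training run. By the definition of the generator, the $r$th term on the left becomes $\langle f-g_r,H_r\rangle$, and $\|H_r\|_K^2$ becomes $\|H_r\|^2$.

Now average over the training run. Apply Lemma S.3 conditionally on the past and on the statistic and sign of each round. Writing $\Delta_r$ for the value of $\Delta$ in round $r$, we obtain

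$$\frac1M\sum_r\mathbb E\Delta_r^2
\le\lambda\Big(\frac{R}{2\eta M}+\frac{\eta An}{2}+2n\sqrt{\frac{c_2}{K}}\Big)
\le\gamma^2\delta\Big(\frac18+\frac18+\frac14\Big).$$

The term involving $K$ is omitted in the categorical case.

In each round, the statistic and the fair sign are independent of $g_r$. Lemma S.1 thus gives $\mathbb E\Delta_r^2\ge\frac12\gamma^2\,\mathbb P\{e_T(g_r)\ge\varepsilon\}$. Since the output is a uniformly chosen iterate,

$$\mathbb P\{e_T(\hat g)\ge\varepsilon\}\le\delta.\tag{11}$$

With $R=c_2$, the run uses at most $15n_1M\le Ck_*/\varepsilon^2$ units. This proves part 1.

**Restarts.** For part 2, put $\varepsilon_j=8^j\varepsilon$, and let $J$ be the largest integer with $\varepsilon_J\le1$. Run Algorithm 1 for $j=J,J-1,\dots,0$. Start the first run from the empty list and each later run from the preceding output. In run $j$, replace $(\varepsilon,\delta,R)$ in (8) by

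$$\big(\varepsilon_j,\ \ \delta2^{-j-1}/\ell,\ \ 8\ell^2\varepsilon_j\big).$$

Suppose that the starting generator of run $j$ has $\max_T e_T<8\varepsilon_j$. This holds automatically for $j=J$. Then $\|f-g_1\|^2\le8\ell^2\varepsilon_j$, so (11) applies conditionally on the earlier runs. As $\Lambda$ is uniform on $\ell$ statistics, the output has $\max_T e_T<\varepsilon_j$ except with probability at most $\delta2^{-j-1}$. These failure probabilities sum to less than $\delta$.

By (8), run $j$ has at most $1+C2^{-j}n\rho^2/\varepsilon$ rounds. Also, $J+1\le8^J\le1/\varepsilon$. After enlarging $C$, the total number of units is at most $Ck_*/\varepsilon$.

**Running time.** Let $M_0$ bound the length of the list. To generate at $x$, compute and store the values $u_1(x),u_2(x),\dots$ from (6) in this order. Given the earlier values, computing $u_r(x)$ takes one pass of (5) with the stored seed $\omega_r$ and one further evaluation of a score.

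Each evaluation of a score costs $n$ calls to $\phi$. One generated response therefore costs $O(M_0^2Kn)$ calls and $O(M_0^2)$ projections. A projection subtracts a common constant from all entries and clips them to $[c_1,c_2]$, and the constant is found by sorting. Each training round generates $O(n)$ responses. All costs are thus polynomial. For categorical responses and rational parameters, the weights are rationals of polynomial length, so no exact real arithmetic is needed. ∎

### S.3 Proofs of the corollaries

*Proof of Corollary 4.1.* An efficient test satisfies Assumption 2(a) with $\gamma=0.9$. Apply part 1 of Theorem 4.1 with $\rho=\kappa\varepsilon/2$, uniform $\Lambda$ and $\delta=0.01/|\mathcal T|$. This gives an efficient learner.

Conversely, learn $\hat g$ from $\mathbb D_1$ with $\varepsilon=\rho^2/25$. Replace the responses in one half of $\mathbb D_2$ by synthetic ones. Reject if, for some $T$, the two halves have sample means of $T$ differing by more than $\rho/2$.

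When learning succeeds, the expected difference of the means is within

$$\int|fT-\hat gT|\,d\mu'\le\tfrac54\sqrt{e_T(\hat g)}<\rho/4$$

of $\tau_T(Q)$. By Hoeffding's inequality, $n_2=O\{\rho^{-2}\log(2|\mathcal T|)\}$ puts every sample mean within $\rho/8$ of its expectation with probability $0.99$. Both error probabilities are then at most $0.02$. ∎

*Proof of Corollary 4.2.* Choose one of the $m$ members uniformly. Run the learner of part 2 of Theorem 4.1 with $\delta=1/2$ on $N\le Ck_*/\varepsilon$ units, each with two responses. The member nearest to its output is the true one with probability at least $1/2$.

All success probabilities $p$ satisfy $p(1-p)\ge c_1/4$. Bounding Kullback–Leibler divergence by chi-squared divergence shows that the divergence between the laws of one unit under two members is at most $512\varepsilon/c_1$. Fano's inequality gives

$$\tfrac12\log m\le512N\varepsilon/c_1+\log2,$$

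which proves the claim. ∎

### S.4 Proof of Theorem 4.2

**Part 1.** Put $k=\lfloor n_1n_2\rho^2/160\rfloor$. Then $k\ge1440$ and $k\asymp k_*$. Let $\mu$ be uniform on $[k]$, and take all conditional laws with success probabilities in $[1/4,3/4]$. Consider

$$U=\frac1{n_1n_2}\sum_{i,j}\big\{T(Y_{2,j})-kT(Y_{1,i})\,\mathbb I(X_{1,i}=X_{2,j})\big\}.$$

Its mean is $\tau_T(Q)$. Suppose that $d\mu'/d\mu\le5/4$. Then the source and target projections of the kernel have variances at most $2$ and $1$. Its degenerate part has variance at most $k^2\,\mathbb P(X_{1,1}=X_{2,1})=k$. Therefore

$$\operatorname{Var}U\le\frac2{n_1}+\frac1{n_2}+\frac{k}{n_1n_2}\le\frac{\rho^2}{80}.$$

By Chebyshev's inequality, rejecting when $|U|>\rho/2$ has level $0.05$ on $\mathcal N_\kappa$ and power $0.95$ on $\mathcal A_\kappa(\rho)$.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{k/8}$ vectors $h\in\{-1,1\}^k$ at pairwise Hamming distance at least $k/8$. The regression functions $1/2+\sqrt{8\varepsilon}\,h$ belong to the class and are at pairwise distance at least $2\sqrt\varepsilon$. A successful learner thus identifies $h$ with probability at least $1/2$.

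Each response has divergence at most $32\varepsilon$ from a fair coin. For $N$ units, Fano's inequality gives

$$\frac{k\log2}{16}\le64N\varepsilon+\log2.$$

Hence $N\ge ck_*/\varepsilon$.

**Part 2.** Let $\mu$ be uniform on $\{0,1\}^d$, and let $h$ be a uniformly random sign function on this set. Put $\theta=\sqrt{\rho/8}$, and define $P_h$ by $\mathbb E(Y\mid X)=\theta h(X)$.

Let $\bar Y$ and $\bar h$ be the target sample means of $Y$ and $h(X)$. Put $\tilde h=\bar h$ if the target covariates are distinct and $|\bar h|>3\theta$, and $\tilde h=0$ otherwise. The test $\phi_h$ rejects when $|\bar Y-\theta\tilde h|>\rho$.

Under any permitted shift, the $d$ target covariates are distinct with probability tending to one. On this event, $|\theta\tilde h-\theta\bar h|\le3\theta^2=3\rho/8$. Also, $\bar Y-\theta\bar h$ has mean $2\tau_T(Q)$ and variance at most $4/d$. Both error probabilities therefore tend to zero, uniformly in $h$ and $Q$.

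Let $\phi_0$ reject when $|\bar Y|>\rho$. Run the learner with $\phi_0$, and evaluate its generator once at a fresh covariate. The $N$ training covariates are distinct with probability tending to one. On this event, condition on the training data, the fresh covariate and all seeds. Then every call to the test is determined. The values $h(x)$ remain independent, with conditional means of absolute value at most $2\theta$.

By Hoeffding's inequality, $\phi_h$ and $\phi_0$ disagree on any one of these calls with probability at most $2e^{-d\theta^2/2}$. There are polynomially many calls. Hence the runs with $\phi_h$ and $\phi_0$, using common data and seeds, produce the same response with probability tending to one.

Let $\hat m$ and $\hat m_0$ be the conditional means of the two generators. We have shown that $\mathbb E\int|\hat m-\hat m_0|\,d\mu\to0$. Outside the training set, the values of $h$ are fair signs independent of $\hat m_0$, so

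$$\mathbb E|\langle\hat m_0,h\rangle|\le N2^{-d}+2^{-d/2}\to0.$$

Thus $\langle\hat m,h\rangle\to0$ in probability. By Cauchy–Schwarz,

$$e_T(\hat g)=\tfrac14\|\hat m-\theta h\|^2\ge\tfrac14(\theta-\langle\hat m,h\rangle)^2,$$

and the right side tends in probability to $\rho/32$. ∎

### S.5 Proof of Theorem 4.3

The construction encodes a secret in the location of the signal, as hinting pseudorandom generators do (Koppula and Waters, 2019). A shift that changes the mean response appreciably reveals this location. Ordinary source data hide it.

**The families.** Alon et al. (1992) construct, in polynomial time, vectors $a_1,\dots,a_L\in\mathbb F_2^d$ with $L=O(d^4)$ such that

$$\Big|\frac1L\sum_j(-1)^{v\cdot a_j}\Big|\le\frac1d\qquad\text{for all }v\ne0.$$

For $J\subseteq[L]$, let $V_J=\{v:v\cdot a_j=0\text{ for all }j\in J\}$. Averaging characters over this subspace gives

$$\frac{|J|}{L}\le\frac1{|V_J|}\sum_{v\in V_J}\frac1L\sum_j(-1)^{v\cdot a_j}\le\frac1{|V_J|}+\frac1d.\tag{12}$$

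Let the covariate $x=(j,b,u)$ be uniform on $[L]\times\mathbb F_2\times\mathbb F_2^d$, and call $(j,b)$ its *block*. The family $\mathcal P_d$ has one law for each $s\ne0$, with conditional mean

$$m_s(j,b,u)=\tfrac12(-1)^{s\cdot u}\,\mathbb I(s\cdot a_j=b).$$

Assumption 1 holds, $\int m_s\,d\mu=0$, and $\|m_s\|^2=1/8$.

**Part 1.** Put $\rho=1/d$ and $z_{j,b}=\mathbb E_Q[Y\,\mathbb I\{X\text{ has block }(j,b)\}]$. The test has three steps.

1. Estimate every $z_{j,b}$ from the first half of the target sample. Keep the blocks whose estimates exceed $\rho/(8L)$ in absolute value.
2. Solve the equations $v\cdot a_j=b$ for the kept blocks by Gaussian elimination. Form a list containing the zero function. If there are at most $d$ solutions, add $m_v$ for each nonzero solution $v$.
3. Accept if, for some listed function $m$, the mean of $Y-m(X)$ on the second half has absolute value at most $3\rho/2$. Otherwise reject.

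By Hoeffding's inequality, a polynomial sample size ensures the following with probability $0.95$. All estimates in step 1 have error at most $\rho/(8L)$, and all means in step 3 have error less than $\rho/2$. We work on this event.

Suppose that $Q\in\mathcal A_0(\rho)$. Its covariate law is $\mu$, under which $m_s$ and all listed functions have mean zero. Hence $|\mathbb E_Q\{Y-m(X)\}|\ge2\rho$ for every listed $m$, and the test rejects.

Suppose that $Q\in\mathcal N_\kappa$. If $|\mathbb E_QY|\le\rho$, the zero function leads to acceptance. Assume therefore that $|\mathbb E_QY|>\rho$.

We have $z_{j,b}=0$ unless $b=s\cdot a_j$, so $s$ satisfies every kept equation. Each of the $L$ blocks with $b=s\cdot a_j$ has

$$|z_{j,b}|\le\frac12\cdot\frac54\cdot\frac1{2L}\le\frac1{3L}.$$

Those that are not kept contribute at most $\rho/4$ in total to $|\mathbb E_QY|$. At least $9\rho L/4\ge2L/d$ blocks are therefore kept, and they have distinct indices $j$. By (12), the system has at most $d$ solutions. Thus $m_s$ is listed, and the test accepts.

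**Part 2.** We use a transformation familiar from search-to-decision reductions (Regev, 2009). Given a pair $(u,y)$ as in Assumption 3, draw a uniform block $(j,b)$ and a fair bit $r$. Return

$$X=(j,b,u+ra_j),\qquad Y=(-1)^{rb}y.$$

Then $X=(j,b,u')$ is uniform and independent of $r$, and

$$\mathbb E(Y\mid X,r)=\tfrac12(-1)^{s\cdot u'}(-1)^{r(s\cdot a_j+b)}.$$

Averaging over $r$ gives $m_s(X)$. We can thus simulate source units with one response exactly, without knowing $s$. If the input pairs are uniformly random, the simulated responses are fair signs independent of the covariates.

Suppose that the learner in part 2 exists, and run it on the simulated units. When $e_T(\hat g)<1/128$, the conditional mean $\hat m$ of its generator satisfies $\|\hat m-m_s\|^2<1/32$. Hence

$$\langle\hat m,m_s\rangle>\frac18-\sqrt{\frac1{32}\cdot\frac18}=\frac1{16}.$$

The left side is the expected product of the real and the synthetic response on a fresh simulated unit. For uniformly random input pairs, this expectation is zero. A constant number of fresh units estimates it within $1/32$ with probability $0.99$. Since $s=0$ has probability $2^{-d}$, we obtain a polynomial-time distinguisher with constant advantage. This contradicts Assumption 3. ∎
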